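# A SHORT PROOF OF POSITIVE DISTRIBUTION RECOVERY FROM SELECTION RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In positive and unlabeled (PU) data, the labeled positives are often a biased sample of all positives. Anonymous (2027) removes this bias by weighting the population with the density ratio of labeled positives to selected objects. Their main theorem bounds the resulting total variation error by the error of the ratio and by the excess logistic loss. We give a shorter proof in which both bounds follow from one inequality. Of the true and the estimated ratio, take the one with the larger mean: only the region where it exceeds the other needs to be controlled. On that region, the loss is bounded below by the area of a triangle, and Jensen's inequality finishes the proof. The argument uses no Hellinger distance, relative entropy or Pinsker inequality, and it improves the constant by a factor $\sqrt2$. One further substitution removes the assumed bound on the true ratio.

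## 1 INTRODUCTION

PU learning works from labeled positives and a population sample with hidden classes (Elkan & Noto, 2008). If some objects are verified more often than others, the labeled positives misrepresent their class. Records of which objects were verified can correct this, in classification (Kato et al., 2023) and in generation (Anonymous, 2027). For generation, a classifier separates labeled positives from selected objects, and its odds serve as weights on the population.

Theorem 2 of Anonymous (2027) shows that a nearly optimal classifier gives a nearly correct distribution. The difficulty is normalization. The loss measures the error of the raw weights, whereas the distribution uses the weights divided by their mean, and the true and estimated means differ. The original proof handles this twice: in $L^1$ for the bound by ratio error, and for square roots in $L^2$ for the bound by loss.

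We handle it once, by ordering the means. If $u,w\ge0$ and $\mathbb Eu\ge\mathbb Ew>0$, then

$$\frac{u}{\mathbb Eu}-\frac{w}{\mathbb Ew}\le\frac{u-w}{\mathbb Eu}.$$

Total variation is the mean of the positive part of the left side, so only the set $\{u>w\}$ matters. On that set, the same function $u$ also controls the curvature of the loss.

**Contributions.** We turn this observation into a complete proof of the recovery theorem, under its original hypotheses and with a smaller constant (Section 3). Section 4 compares the proof with the original and with two routes through standard inequalities. Appendix A, which the proof does not use, weakens one hypothesis and shows that the constant is within a factor two of the best possible.

## 2 SETTING AND IDENTIFICATION

### 2.1 Objects, selection and labels

The model and notation are those of Anonymous (2027). An object has attributes $X$, a class $Y$, a selection indicator $A$ and a label indicator $S$. The last three are binary, $0<\Pr(Y=1)<1$, and only objects with $A=Y=1$ can have $S=1$.

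Let $P$ be the distribution of $X$. Let $P_+$, $P_A$ and $P_l$ be its distributions given $Y=1$, $A=1$ and $S=1$, respectively. The four expectations are $\mathbb E$, $\mathbb E_+$, $\mathbb E_A$ and $\mathbb E_l$. Put $r=\mathrm dP_+/\mathrm dP$ and $v(x)=\Pr(A=1\mid X=x)$.

Write $a_+=\max\{a,0\}$. For probability densities $q_1,q_2$ with respect to $P$, the total variation distance is $\mathrm{TV}(q_1P,q_2P)=\frac12\mathbb E|q_1-q_2|=\mathbb E(q_1-q_2)_+$.

### 2.2 Identification

**Assumption 1 (Shared selection and constant reporting).** One selection process, with probability $v$, produces both the labels and the records. It satisfies $A\perp\!\!\!\perp Y\mid X$ and $v>0$ almost surely under $P_+$. The reporting probability $\Pr(S=1\mid A=1,Y=1,X)$ is a constant $c_{\rm rep}>0$.

Under this assumption, $\Pr(S=1\mid Y=1,X)=c_{\rm rep}v$, so Bayes' rule gives

$$\mathrm dP_l=\frac{vr}{\mathbb E_+v}\,\mathrm dP,\qquad \mathrm dP_A=\frac{v}{\mathbb Ev}\,\mathrm dP. \tag{1}$$

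If $v>0$ almost surely under $P$, the ratio $r_A=\mathrm dP_l/\mathrm dP_A$ equals $(\mathbb Ev/\mathbb E_+v)\,r$. Since $\mathbb Er=1$,

$$\mathbb Er_A=\frac{\mathbb Ev}{\mathbb E_+v},\qquad P_+=\frac{r_A}{\mathbb Er_A}P. \tag{2}$$

## 3 ESTIMATION AND RECOVERY

### 3.1 The ratio loss

With $\ell(z)=\log(1+e^{-z})$, the balanced logistic loss and the excess loss of an estimate $\widehat r_A$ are

$$\mathcal L_A(g)=\tfrac12\mathbb E_l\,\ell(g)+\tfrac12\mathbb E_A\,\ell(-g),\qquad \Delta=\mathcal L_A(\log\widehat r_A)-\inf_g\mathcal L_A(g).$$

The infimum ranges over all measurable $g$ with values in $[-\infty,\infty]$. It is finite because $\mathcal L_A(0)=\log2$. We use $\log0=-\infty$ and $0\cdot\infty=0$.

### 3.2 Error of the weighted distribution

**Theorem 2 (Positive distribution recovery).** *Let Assumption 1 hold, with $v>0$ almost surely under $P$. Let $\widehat r_A\ge0$ satisfy $0<\mathbb E\widehat r_A<\infty$, and define $\widehat Q=(\widehat r_A/\mathbb E\widehat r_A)P$. Then*

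$$\mathrm{TV}(\widehat Q,P_+)\le\frac{\mathbb E|\widehat r_A-r_A|}{\mathbb Er_A}. \tag{3}$$

*If, in addition, $v\ge v_{\min}>0$ and $r_A,\widehat r_A\le B<\infty$ almost surely under $P$, then*

$$\mathrm{TV}(\widehat Q,P_+)\le2\sqrt{\frac{(\mathbb E_+v)(1+B)\Delta}{v_{\min}}}. \tag{4}$$

The original statement has $J_B=2(1+B)$ where (4) has $1+B$, so it follows from this one.

*Proof.* **Order the means.** Name the two functions $r_A,\widehat r_A$ as $u,w$, in the order that makes $\mathbb Eu\ge\mathbb Ew$. Put $\rho=(1-w/u)_+$, with $\rho=0$ where $u=0$. By (2),

$$\mathrm{TV}(\widehat Q,P_+)=\mathbb E\Big(\frac{u}{\mathbb Eu}-\frac{w}{\mathbb Ew}\Big)_+\le\frac{\mathbb E(u-w)_+}{\mathbb Eu}=\frac{\mathbb E[u\rho]}{\mathbb Eu}. \tag{5}$$

As $\mathbb Eu\ge\mathbb Er_A$, this proves (3).

**Bound the loss.** Because $\mathrm dP_l=r_A\,\mathrm dP_A$, we have $2\mathcal L_A(g)=\mathbb E_AF(e^g)$, where at each $x$

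$$F(z)=r_A\log(1+1/z)+\log(1+z),\qquad F'(z)=\frac{z-r_A}{z(1+z)}.$$

Hence $F$ is smallest at $z=r_A$, and

$$2\Delta=\mathbb E_A\int_{r_A}^{\widehat r_A}\frac{z-r_A}{z(1+z)}\,\mathrm dz\ \ge\ \frac{\mathbb E_A[u\rho^2]}{2(1+B)}. \tag{6}$$

To check the inequality, note that the inner integral is always nonnegative (at a zero endpoint it is a limit, possibly $+\infty$). Where $u>w$, it is the integral of $|z-r_A|/\{z(1+z)\}$ over $[w,u]$. The denominator is at most $u(1+B)$. The numerator integrates to the triangle area $(u-w)^2/2=u^2\rho^2/2$, because $r_A$ is an endpoint. Elsewhere $\rho=0$.

**Combine.** Apply Jensen's inequality to (5) under the probability measure $uP/\mathbb Eu$. Then use $\mathbb Eu\ge\mathbb Ev/\mathbb E_+v$ from (2), $\mathrm dP\le(\mathbb Ev/v_{\min})\,\mathrm dP_A$ from (1), and finally (6):

$$\mathrm{TV}(\widehat Q,P_+)^2\le\frac{\mathbb E[u\rho^2]}{\mathbb Eu}\le\frac{\mathbb E_+v}{v_{\min}}\,\mathbb E_A[u\rho^2]\le\frac{4(\mathbb E_+v)(1+B)\Delta}{v_{\min}}.\qquad\square$$

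## 4 COMPARISONS

### 4.1 Which steps of the original proof disappear?

We keep three ingredients from Proposition B.7 of Anonymous (2027): the identification (2), the integral formula in (6), and the change of measure from $P$ to $P_A$. Each is derived above. Table 1 lists the other steps.

Table 1: Steps in which the two proofs differ, with $t=r_A$ and $s=\widehat r_A$.

| Task | Original proof | Section 3.2 |
|---|---|---|
| Normalize for (3) | Triangle inequality in $L^1$ and a bound on the difference of means | Order the means |
| Bound the integral | Reduce it to $s-t+t\log(t/s)$, then compare with $(\sqrt s-\sqrt t)^2$ by a logarithmic inequality | Area of a triangle |
| Normalize for (4) | Triangle and reverse triangle inequalities for $\sqrt s,\sqrt t$ in $L^2$ | No further step |
| Reach total variation | Compare it with Hellinger distance by Cauchy–Schwarz | Jensen's inequality in (5) |

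The ordering is what removes the second normalization. Jensen's inequality needs the weight in the quadratic term to have the normalizer as its mean. In (5) and (6) that weight is $u$ and the normalizer is $\mathbb Eu$, so the difference between the two means never has to be estimated.

### 4.2 Do standard inequalities give a shorter route?

**Uniform curvature.** The usual quadratic bound on logistic regret replaces the denominator in (6) by $B(1+B)$; see Xu et al. (2025, Section 3.2). Combined with (3), it gives (4) with an extra factor $\sqrt{B/\mathbb Er_A}$. This factor can be arbitrarily large, so the route does not prove the original theorem.

**Pinsker's inequality.** One can instead stop the original proof at $2(1+B)\Delta\ge\mathbb E_A[s-t+t\log(t/s)]$ and change measure. Separating the means gives

$$\mathbb E\Big[s-t+t\log\frac ts\Big]=(\mathbb Et)\,\mathrm{KL}(P_+\|\widehat Q)+\Big\{\mathbb Es-\mathbb Et+(\mathbb Et)\log\frac{\mathbb Et}{\mathbb Es}\Big\}.$$

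The term in braces is nonnegative. Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$ for probability measures, then gives (4) with leading constant $1$ in place of $2$.

That constant is better than ours, but the passage to total variation now sits inside the cited inequality. A textbook proof of it uses a pointwise quadratic bound and Cauchy–Schwarz (Tsybakov, 2009, Lemma 2.5), which is comparable to the last two steps of our proof. The reduction to relative entropy and a separate proof of (3) would come on top.

### 4.3 What is the role of the bound $B$?

Only the estimate has to be bounded by $B$ (Proposition A.1). Thus $B$ can be a truncation level chosen by the user, with the cost of truncation included in $\Delta$. The factor $\sqrt{1+B}$ cannot be improved: for each $B>1$, a population with three states rules out every leading constant below $1$ (Proposition A.2).

## 5 RELATED WORK

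**Selection records.** Kato et al. (2023) debias PU classifiers with exposure data. The model, the estimator and the recovery theorem studied here are due to Anonymous (2027). Theirs is the only earlier proof of the theorem that we know.

**Density ratios and normalization.** Menon & Ong (2016) express classification regret as a Bregman divergence between ratios, and Nguyen et al. (2010) measure ratio error in Hellinger distance. Adil & Błasiok (2025) pass from logistic regret to total variation through Pinsker's inequality. Xu et al. (2025) treat unbounded ratios under tail conditions. Bounds like (3) are standard in the stability theory of Bayesian posteriors (Sprungk, 2020, Theorem 8).

**Weighted quadratic bounds.** Our tools are classical. Bounding curvature only between the two arguments is the idea behind local Pinsker inequalities (Garivier et al., 2019, Appendix A), and the pointwise bound in Proposition A.1 is one of these written in odds. Weighted Cauchy–Schwarz arguments are familiar from triangular discrimination (Topsøe, 2000), which Foster & Krishnamurthy (2021) apply to logarithmic loss. For two probability densities, the one sided quantity $\mathbb E[u(1-w/u)_+^2]$ appears in the transport inequalities of Marton (1996) and Samson (2000). Our contribution is to apply it to unnormalized weights ordered by their means, where it controls the normalization as well.

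## 6 CONCLUSION

Both bounds of the recovery theorem follow from comparing the two weights on the set where the one with the larger mean is larger. This comparison replaces two normalization arguments and the passage through Hellinger distance, and it lowers the constant.

**Limitations.** The short proof gives up a factor two against the Pinsker route. Like the original theorem, it concerns the population loss and relies on Assumption 1. It gives no sample rate for $\Delta$ and does not cover the error of a generator trained on the weights.

## A THE BOUND ON THE RATIOS

The two claims of Section 4.3 are proved here. Theorem 2 depends on neither.

**Proposition A.1 (A bounded estimate suffices).** *Bound (4) remains true without the hypothesis $r_A\le B$.*

*Proof.* That hypothesis entered only in the inequality in (6). Fix a point with $u>w$, and write $t=r_A$, $s=\widehat r_A$ and $D=(1+t)(1+s)=(1+u)(1+w)$.

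The substitution $y=z/(1+z)$ maps $[w,u]$ onto an interval $I$ of length $(u-w)/D$, with $p=t/(1+t)$ as an endpoint. On $I$ we have $y\le u/(1+u)$ and $1-y\le1/(1+w)$, so $y(1-y)\le u/D$. Therefore

$$\int_t^s\frac{z-t}{z(1+z)}\,\mathrm dz=(1+t)\int_I\frac{|y-p|}{y(1-y)}\,\mathrm dy\ge(1+t)\,\frac Du\cdot\frac{(u-w)^2}{2D^2}=\frac{u\rho^2}{2(1+s)}.$$

Thus (6) needs only $s\le B$. $\square$

**Proposition A.2 (Dependence on the bound).** *For every $B>1$, bound (4) becomes false if its leading constant $2$ is replaced by a number below $1$.*

*Proof.* Take $\varepsilon\in(0,1)$ small enough that $t=B/(1+\varepsilon)>1$, and put $m=t(1-\varepsilon)$. Let $X$ take three values with probabilities $1/(2t)$, $1/(2t)$ and $1-1/t$, with $Y=1$ exactly on the first two. Let $v\equiv1$ and $v_{\min}=c_{\rm rep}=1$. Then $r_A=(t,t,0)$.

Choose $\widehat r_A=(B,m,0)$. Both ratios have mean one and are at most $B$, and $\mathrm{TV}(\widehat Q,P_+)=\varepsilon/2$. In (6), the two nonzero integrals run over intervals of length $t\varepsilon$ on which $z\ge m$. Hence

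$$0<\Delta\le\frac{t\varepsilon^2}{4m(1+m)},\qquad \frac{\mathrm{TV}(\widehat Q,P_+)^2}{\Delta}\ge(1-\varepsilon)(1+m).$$

The last expression tends to $1+B$ as $\varepsilon\to0$, while $\mathbb E_+v/v_{\min}=1$. $\square$
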